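# Shtarkov Lower Bounds on the Auxiliary Samples Needed to Avoid Perfect Sampling, with Application to Spatial Autologistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Monte Carlo Metropolis-Hastings (AMCMH) algorithm was proposed as a way to avoid perfect sampling. It keeps every auxiliary sample, and its stationary distribution changes during the run. We ask how many samples must be stored if the stationary distribution is to be fixed. For finite sample spaces and two classes of algorithms, we give lower bounds in terms of the Shtarkov sum $S=\sum_y\sup_\theta f(y|\theta)$. The bounds are worst-case over changes of the density of states by a factor of at most two.

The first class consists of uniformly ergodic algorithms that advance $M$ auxiliary chains at every iteration, without copying or restarting them. They may be nonreversible and have any internal state. Exactness for all auxiliary kernels requires $M\ge S-1$, and this cannot be improved in general.

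The second class consists of extended target distributions whose densities are computed by black-box evaluation of the energy. Under a multiplicity condition, a smoothed Shtarkov sum determines the number of evaluations needed for relative error $\epsilon$, up to a logarithmic factor and a rescaling of $\epsilon$. Around an autologistic model with $n$ sites and a fixed number $d$ of parameters, this number has exact order $n^{d/2}\min\{\log(1/\epsilon),n\}$ for small $\epsilon$.

## The problem

Let $\mathcal X$ be a set of $N<\infty$ configurations, and let

$$f(y|\theta)=\frac{g(y,\theta)}{\kappa(\theta)},\qquad g(y,\theta)=e^{-U(y,\theta)}\ge 0,\qquad \kappa(\theta)=\sum_y g(y,\theta)>0. \tag{1}$$

We assume that $g$ is continuous in $\theta$ and that the posterior

$$\pi(d\theta|x)\propto \pi(d\theta)\,g(x,\theta)/\kappa(\theta)$$

has full support on a metric space $\Theta$. When we perturb the model, the known factor $\pi(d\theta)g(x,\theta)$ is held fixed.

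Write $f_\theta(R)=\sum_{y\in R}f(y|\theta)$. Two configurations have the same *type* if $g(y,\cdot)=g(y',\cdot)$. The list of type sizes is the *density of states*.

A Metropolis-Hastings algorithm has the correct stationary distribution however slowly it mixes. We study how much storage it takes to keep this property when $\kappa$ is intractable.

## Exchange Algorithm

The exchange algorithm has a fixed, correct stationary distribution and stores one auxiliary sample. That sample must be an exact draw from (1).

*Møller, J., Pettitt, A.N., Reeves, R. and Berthelsen, K.K. (2006), Biometrika, 93, 451-458.*
*Murray, I., Ghahramani, Z. and MacKay, D.J.C. (2006), "MCMC for doubly-intractable distributions," Proc. UAI.*

## Adaptive Algorithms

AMCMH estimates ratios of normalizing constants from the whole history of the run, and gives up detailed balance. Other adaptive methods also learn from an ever longer history. Our bounds limit two natural improvements of this approach: letting the algorithm forget its past, and giving it a fixed target density. They do not use the convergence theorems stated for AMCMH.

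*Liang, F. (2011), "An adaptive Monte Carlo Metropolis-Hastings algorithm for Bayesian inference of spatial autologistic models," talk at Adap'skiii.*
*Atchadé, Y., Lartillot, N. and Robert, C.P. (2013), Braz. J. Probab. Stat., 27, 416-436.*
*Liang, F., Jin, I.H., Song, Q. and Liu, J.S. (2016), JASA, 111, 377-393.*
*Haran, M., Kang, B. and Park, J. (2026), "Algorithms for models with intractable normalizing functions," arXiv:2603.17460.*

## Augmentation and Nonnegative Estimators

One can remove $\kappa$ from the target by storing the rejected proposals of a rejection sampler (Adams et al., 2009; Rao et al., 2016). With a uniform envelope, their number is typically exponential in the number of sites. Russian roulette estimators instead allow negative weights (Lyne et al., 2015).

The closest earlier lower bound known to us is that of Jacob and Thiery (2015). They show that a reciprocal mean has no nonnegative unbiased estimator based only on unbounded nonnegative inputs. Their result does not quantify storage. It also does not cover estimators of $c/\kappa(\theta)$ with an unknown constant $c$, which suffice for MCMC. The proof of Theorem 2 uses their idea that an input which is rarely seen cannot lower a nonnegative expectation by much.

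*Adams, R.P., Murray, I. and MacKay, D.J.C. (2009), "The Gaussian process density sampler," NIPS 21.*
*Rao, V., Lin, L. and Dunson, D.B. (2016), Biometrika, 103, 319-335.*
*Lyne, A.-M. et al. (2015), Statist. Sci., 30, 443-467.*
*Jacob, P.E. and Thiery, A.H. (2015), Ann. Statist., 43, 769-784.*

## The Shtarkov Sum

For $Y\subset\mathcal X$ and $\delta\ge0$, define

$$S_\delta(Y)=\min\Big\{\sum_{y\in Y}\sigma(y):\ \sigma\ge0,\ \ \sum_{y\in Y}\big(f(y|\theta)-\sigma(y)\big)_+\le\delta\ \text{ for all }\theta\Big\}. \tag{2}$$

Put $S_\delta=S_\delta(\mathcal X)$. Then $S=S_0=\sum_y\sup_\theta f(y|\theta)$ is the Shtarkov sum of universal coding. The logarithm of $S_\delta$ is a version of the smooth max-information used in channel simulation.

*Shtarkov, Y.M. (1987), Problems Inform. Transmission, 23, 175-186.*
*Berta, M., Christandl, M. and Renner, R. (2011), Comm. Math. Phys., 306, 579-615.*

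## Persistent Chains: Algorithm Setting

An *$M$-chain algorithm*, $M\ge1$, is a Markov chain on states $(\theta,s,y_1,\dots,y_M)$. The internal state $s$ lies in an arbitrary measurable space. It may hold past samples or an estimate of $\kappa$. One iteration has two steps.

1. Draw a new $(\theta,s)$ and weight functions $w_1,\dots,w_M$ on $\mathcal X$, by any rule based on the current state.
2. Independently move each $y_i$ by one step of a kernel $K_{w_i}$ that leaves $w_i$ invariant.

The usual choice is $w_i=g(\cdot,\varphi_i)$ for a parameter value $\varphi_i$. The rule in step 1 may be designed with complete knowledge of model (1).

For $R\subset\mathcal X$ and $0<\lambda\le1$, the *model $(R,\lambda)$* gives each $y\in R$ a twin $y^*$ of the same type, counted with mass $\lambda$ instead of 1. Thus $w$ puts mass $\lambda w(y)$ on $y^*$, and the normalizing constant becomes $\kappa(\theta)\{1+\lambda f_\theta(R)\}$. The rule is not told $(R,\lambda)$, but it may see that a chain is at a twin.

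## Assumptions

$(A_1)$ Under model (1), the algorithm is uniformly ergodic for at least one family of kernels $\{K_w\}$.

$(A_2)$ For every model $(R,\lambda)$, including $R=\emptyset$, and every family of invariant kernels, the algorithm has a stationary distribution whose $\theta$-marginal $\hat\pi$ satisfies $e^{-\epsilon}\pi'\le\hat\pi\le e^{\epsilon}\pi'$. Here $\pi'$ is the posterior of that model.

Condition $(A_1)$ says that the algorithm forgets its past. Condition $(A_2)$ says that its bias bound does not depend on how well the auxiliary chains mix.

## Lower Bound for Persistent Chains

**Theorem 1.** Consider an $M$-chain algorithm satisfying $(A_1)$ and $(A_2)$.

(i) If $\epsilon=0$, then $M\ge S-1$.

(ii) If $S_{1/2}>2(M+1)$, then

$$\epsilon\ge\frac1{14}\min\Big\{1,\ \frac1M\log\frac{S_{1/2}}{2(M+1)}\Big\}.$$

*Proof.* Let $P$ be the transition kernel of the algorithm in $(A_1)$, and let $\rho$ be its stationary distribution. Let $\mu(y)$ be the mean number of chains at $y$ under $\rho$. Put $\bar f=\int f_\theta\,\pi(d\theta|x)$. The measure $\sigma=\mu+\bar f$ has mass $M+1$.

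*Step 1: slow kernels.* Fix $(R,\lambda)$ and $0<\eta<1$. Define $K'_w$ as follows. First move $y\in R$ to $y^*$ with probability $\eta\lambda$, and move $y^*$ to $y$ with probability $\eta$. Then apply $K_w$, holding twins fixed. Both stages preserve $w$.

Let $P'$ be the resulting transition kernel of the algorithm, and let $\rho'$ be a stationary distribution given by $(A_2)$. Let $k$ be the number of chains at twins, and put $p_j=\rho'(k=j)$. The constants in $O(\eta)$ below do not depend on $\eta$.

*Step 2: the distribution on $\{k=0\}$.* Let $\psi$ be a bounded function on $\{k=0\}$. By $(A_1)$, the function $h=\sum_{t\ge0}\{P^t\psi-\rho(\psi)\}$ is bounded and solves $h-Ph=\psi-\rho(\psi)$. Extend $h$ by zero to $\{k>0\}$.

On $\{k=0\}$ we have $|P'h-Ph|\le2M\eta\|h\|_\infty$. On $\{k>0\}$ we have $|P'h|\le\eta\|h\|_\infty$. Since $\rho'(h-P'h)=0$,

$$\rho'(\psi;\,k=0)=p_0\,\rho(\psi)+O(\eta). \tag{3}$$

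*Step 3: the probability of $\{k=0\}$.* Let $N_R$ be the number of chains in $R$. Two or more chains enter or leave twins in the same iteration with probability $O(\eta^2)$. Equating the stationary flows between $\{k\le j\}$ and $\{k>j\}$ gives

$$(j+1)p_{j+1}=\lambda\,\rho'(N_R;\,k=j)+O(\eta).$$

By (3), $p_1=\lambda p_0\mu(R)+O(\eta)$. For $j\ge1$, the bound $N_R\le M$ gives $p_{j+1}\le\lambda Mp_j/(j+1)+O(\eta)$. Summing over $j$,

$$1\le p_0\Big\{1+\mu(R)\frac{e^{\lambda M}-1}{M}\Big\}+O(\eta). \tag{4}$$

*Step 4: comparison with the posterior.* For $A\subset\Theta$, equation (3) and $(A_2)$ give

$$e^\epsilon\pi'(A)\ge p_0e^{-\epsilon}\pi(A|x)-O(\eta).$$

The density of $\pi'$ with respect to $\pi(\cdot|x)$ is proportional to $1/\{1+\lambda f_\theta(R)\}$. By Jensen's inequality, it is at most $\{1+\lambda\bar f(R)\}/\{1+\lambda f_\theta(R)\}$. Use (4), let $\eta\to0$, and then shrink $A$ to a point. For every $\theta$, $R$ and $\lambda$, we obtain

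$$1+\lambda f_\theta(R)\le e^{2\epsilon}\{1+\lambda\bar f(R)\}\Big\{1+\mu(R)\frac{e^{\lambda M}-1}{M}\Big\}. \tag{5}$$

*Step 5: conclusion.* For (i), take $R=\{y\}$ and let $\lambda\to0$. Then $f(y|\theta)\le\sigma(y)$ for all $\theta$, so $S\le M+1$.

For (ii), take $2<L<S_{1/2}/(M+1)$. The measure $L\sigma$ is not feasible in (2) with $\delta=1/2$. Hence some $\theta$ and $R$ satisfy $f_\theta(R)-L\sigma(R)>1/2$. It follows that $f_\theta(R)>1/2$ and $\sigma(R)<1/(2L)$. Taking logarithms in (5),

$$0.4\lambda\le\log(1+\lambda/2)\le2\epsilon+\frac{\lambda e^{\lambda M}}{2L}.$$

Choose $\lambda=\min\{1,M^{-1}\log(L/2)\}$. The last term is then at most $\lambda/4$, so $\epsilon\ge\lambda/14$. Let $L$ increase to $S_{1/2}/(M+1)$. ∎

Part (i) is sharp. Suppose that $\Theta$ has $q$ points and $g>0$. Keep $q-1$ chains, labelled by the values $\varphi_i\ne\theta$, with target proportional to

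$$\pi(\theta)g(x,\theta)\prod_i g(y_i,\varphi_i).$$

Summing over the $y_i$ gives a factor $\prod_{\varphi\ne\theta}\kappa(\varphi)\propto1/\kappa(\theta)$. Lazy Metropolis exchanges of $\theta$ with a label therefore give an exact $(q-1)$-chain algorithm. As the $q$ distributions approach mutual singularity, $S\to q$.

This example is the product-space view of the exchange algorithm in Murray (2007). The use of rarely entered states to defeat a simulation procedure goes back at least to Asmussen et al. (1992).

*Murray, I. (2007), Advances in Markov Chain Monte Carlo Methods, PhD thesis, University College London.*
*Asmussen, S., Glynn, P.W. and Thorisson, H. (1992), ACM TOMACS, 2, 130-157.*

## Extended Targets: Algorithm Setting

We now allow any dynamics, including copying and resampling, but require a target density that can be evaluated.

Let $\nu_t$ be the size of type $t$ in model (1). Let $\mathcal C$ be the class of all assignments of these types to $\mathcal X$ whose counts $\nu'$ satisfy $\nu_t/2\le\nu'_t\le2\nu_t$. Write $\kappa_{\nu'}$ for the normalizing constant of such a model.

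A *scheme* consists of a $\sigma$-finite measure $du$ and a procedure. Given $(\theta,u)$, the procedure adaptively reads the types of some configurations and returns a number $V(\theta,u)\ge0$. Both may be designed with complete knowledge of model (1), but are the same throughout $\mathcal C$. The extended target is proportional to

$$\pi(d\theta)\,g(x,\theta)\,V(\theta,u)\,du.$$

We require $P(\theta)=\int V(\theta,u)\,du$ to be finite and positive.

- The scheme is *$\epsilon$-accurate* if, for every model in $\mathcal C$, the product $P(\theta)\kappa_{\nu'}(\theta)$ varies over $\Theta$ by a factor of at most $e^\epsilon$. It is *exact* if $\epsilon=0$.
- Its *size* is the supremum, over $\mathcal C$ and $\theta$, of the mean number of distinct configurations read when $u$ has density $V(\theta,u)/P(\theta)$.

Black-box rejection augmentations are schemes. So are pseudo-marginal targets built from nonnegative black-box estimators of $c/\kappa(\theta)$, with $u$ the random seed. For small $\epsilon$, accuracy is equivalent, up to a constant factor, to total variation accuracy for all priors at once.

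We use the symmetrization step of the polynomial method in query complexity. Let $P_{\nu'}(\theta)$ be the average of $P(\theta)$ over all models with counts $\nu'$. For a vector $m=(m_t)$ of counts, put $|m|=\sum_tm_t$ and

$$(\nu')_m=\prod_t\nu'_t(\nu'_t-1)\cdots(\nu'_t-m_t+1).$$

A given sequence of answers, containing $m_t$ of type $t$, occurs in a fraction $(\nu')_m/\{N(N-1)\cdots(N-|m|+1)\}$ of these models. Hence

$$P_{\nu'}(\theta)=\sum_m c_\theta(m)\,(\nu')_m,\qquad c_\theta(m)\ge0, \tag{6}$$

where $c_\theta$ does not depend on $\nu'$.

Let $\mathbb E_{\nu',\theta}$ denote expectation under the distribution of $m$ proportional to the terms of (6). A scheme of size $M$ has $\mathbb E_{\nu',\theta}|m|\le M$. The accuracy inequality also passes to $P_{\nu'}$, because the normalizing constant depends only on the counts.

## Lower Bound for Extended Targets

**Theorem 2.** Let $D$ be a type, and let $Y$ be a union of other types, each with at least two members. Every $\epsilon$-accurate scheme of size $M$ satisfies

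$$(M+1)\Big(1+\frac{|Y|}{|D|}\Big)\ge S_{6\epsilon}(Y).$$

*Proof.* Fix $\theta_0$. For $y$ of type $t$, put

$$\mu(y)=\frac{\mathbb E_{\nu,\theta_0}m_t}{\nu_t},\qquad \sigma(y)=\mu(y)+f(y|\theta_0)+\frac{M+1}{|D|}.$$

Then $\sigma(Y)\le(M+1)(1+|Y|/|D|)$. We claim that

$$f_\theta(E)-\sigma(E)\le2\epsilon \tag{7}$$

for all $\theta$ and every $E\subset Y$ that contains at most half of each type.

Put $a=|E|/|D|$. If $(M+1)a\ge1$, then (7) is trivial. Otherwise, let $\nu^-$ be the counts after deleting $E$. Let $\nu'$ be the counts after changing every member of $E$ to type $D$. Models with counts $\nu'$ belong to $\mathcal C$.

Set $B(\theta)=\sum_mc_\theta(m)(\nu^-)_m$. Then $B\le P_\nu$ and $B\le P_{\nu'}$. The ratio $(\nu^-)_m/(\nu)_m$ is the probability that a uniformly chosen set with type counts $m$ avoids $E$. The ratio $(\nu^-)_m/(\nu')_m$ has the same meaning in the changed model. A union bound gives

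$$B(\theta_0)\ge\{1-\mu(E)\}P_\nu(\theta_0),\qquad B(\theta)\ge(1-Ma)P_{\nu'}(\theta).$$

Each member of $D$ has probability at most $1/|D|$, so

$$1-f_\theta(E)\le\kappa_{\nu'}(\theta)/\kappa_\nu(\theta)\le1-f_\theta(E)+a.$$

Accuracy at $\nu$ and at $\nu'$ now yields

$$v:=\{1-\mu(E)\}_+\{1-f_{\theta_0}(E)\}\le e^{2\epsilon}\,\frac{1-f_\theta(E)+a}{1-Ma}.$$

Since $0\le v\le1$, this implies $v\le1-f_\theta(E)+(M+1)a+2\epsilon$. Also $v\ge1-\mu(E)-f_{\theta_0}(E)$. These two inequalities prove (7).

The set $\{y\in Y:f(y|\theta)>\sigma(y)\}$ is a union of types with at least two members. It splits into three sets to which (7) applies. Hence $\sigma$ is feasible in (2) with $\delta=6\epsilon$. ∎

## The Logarithmic Factor

When $\Theta$ is connected, each well-separated region of the sample space costs a further logarithmic factor. We use the following condition.

$(A_3)$ $\Theta$ is connected. There are $J\ge2$ disjoint unions of types $R_1,\dots,R_J$, a type $D$ outside them, and a number $\Lambda$ such that, for each $j$:

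- $f_\theta(R_j)\ge3/4$ for some $\theta$;
- every type in $R_j$ has at least $\Lambda$ members;
- $|D|\ge\Lambda|R_j|$.

**Theorem 3.** There are absolute constants $c,\epsilon_0,\Lambda_0>0$ with the following property. If $(A_3)$ holds with $\Lambda\ge\Lambda_0$, then every $\epsilon$-accurate scheme of size $M$ with $0\le\epsilon\le\epsilon_0$ satisfies

$$M+1\ge\min\big\{\Lambda^{1/6},\ cJ\log\min(1/\epsilon,\Lambda)\big\}.$$

The proof uses this case of the two-constants theorem. Let $I,I'$ be compact nondegenerate intervals in $(-1,1)$. There is $\omega>0$ such that, if $H$ is holomorphic on the unit disc with $|H|\le1$, and $|H|\le s\le1$ on $I$, then $|H|\le s^\omega$ on $I'$.

*Ransford, T. (1995), Potential Theory in the Complex Plane, Cambridge University Press, Section 4.3.*

*Proof.* Suppose that $M\le\Lambda^{1/6}$. Fix $\theta_0$ and $R=R_j$. For $z\in[1/2,1]$, define counts $\nu^z$ by keeping $\lceil z\nu_t\rceil$ members of each type in $R$ and changing the others to type $D$. These models belong to $\mathcal C$.

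Let $L=\Lambda^{1/3}$ and $m(R)=\sum_{t\subset R}m_t$. Consider $|m|\le L$. In the ratio $(\nu^z)_m/(\nu)_m$, each factor from $R$ is $z\{1+O(L/\Lambda)\}$, and each factor from $D$ is $1+O(1/\Lambda)$. Therefore

$$(\nu^z)_m=(\nu)_m\,z^{m(R)}\{1+O(\Lambda^{-1/3})\}.$$

By Markov's inequality, the terms with $|m|>L$ carry a fraction at most $\Lambda^{-1/6}$ of (6), both at $\nu$ and at $\nu^z$. Moreover,

$$\kappa_{\nu^z}(\theta)/\kappa_\nu(\theta)=1-(1-z)f_\theta(R)+O(1/\Lambda).$$

Define the probability generating function

$$F_\theta(z)=\mathbb E_{\nu,\theta}\big[z^{m(R)}\,\big|\,|m|\le L\big]\,\{1-(1-z)f_\theta(R)\}.$$

We have shown that

$$P_{\nu^z}(\theta)\kappa_{\nu^z}(\theta)=P_\nu(\theta)\kappa_\nu(\theta)F_\theta(z)\{1+O(\Lambda^{-1/6})\}.$$

Put $\delta=\epsilon+\Lambda^{-1/6}$. Accuracy gives $|F_\theta-F_{\theta_0}|\le C\delta$ on $[1/2,1]$, uniformly in $\theta$. Both polynomials are bounded by 1 on the unit disc. By the two-constants theorem,

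$$|F_\theta-F_{\theta_0}|\le C\delta^\omega\quad\text{on }[-2/3,-1/3].$$

The function $\theta\mapsto f_\theta(R)$ takes a value of at least $3/4$. Since $J\ge2$, it also takes a value of at most $1/4$. By connectedness, it takes every value in $[3/5,3/4]$. The zero $1-1/f_\theta(R)$ of $F_\theta$ therefore sweeps the whole interval $[-2/3,-1/3]$.

Hence $|F_{\theta_0}|\le C\delta^\omega$ on that interval. A second use of the two-constants theorem gives $F_{\theta_0}(1/2)\le C\delta^{\omega'}$, with absolute $C,\omega'>0$. Jensen's inequality gives $F_{\theta_0}(1/2)\ge2^{-F'_{\theta_0}(1)}$. Thus

$$\mathbb E_{\nu,\theta_0}\big[m(R_j)\,\big|\,|m|\le L\big]+f_{\theta_0}(R_j)\ge\omega'\log_2(1/\delta)-C.$$

The left sides sum over $j$ to at most $M+1$. Finally, $\log(1/\delta)\ge\frac16\log\min(1/\epsilon,\Lambda)-\log2$. Taking $\epsilon_0$ small and $\Lambda_0$ large completes the proof. ∎

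## Padded Rejection: Algorithm

To test the lower bounds, we modify the augmentation of Adams et al. and Rao et al. The list of rejected proposals is padded to a fixed length. The normalizing constant of the envelope then cancels and need not be known.

Let $\sigma$ attain $S_\delta$. By averaging, we may take it to be constant on types. Let $h_\theta(y)=\min\{g(y,\theta)/\kappa(\theta),\sigma(y)\}$. Here $\kappa$ belongs to model (1) and serves as a pilot estimate for the other models.

For $u=(\ell,y_1,\dots,y_M)$ with $0\le\ell\le M$, use counting measure and put

$$V(\theta,u)=\frac1{\kappa(\theta)}\prod_{i\le\ell}\{2\sigma(y_i)-h_\theta(y_i)\}\prod_{i>\ell}2\sigma(y_i). \tag{8}$$

One iteration has two steps.

1. Update $(\theta,\ell)$ by Metropolis-Hastings, proposing $\theta$ from the pilot posterior and $\ell$ uniformly.
2. Move each $y_i$ by any kernel that leaves its factor in (8) invariant.

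## Attainability of the Bounds

**Theorem 4.** Let $0<\epsilon\le1$.

(i) There is an $\epsilon$-accurate scheme of size at most $14S_{\epsilon/10}\log(3/\epsilon)$.

(ii) There is an exact scheme of size at most $8S\log(2N)+1$.

(iii) If $g>0$, there is an $M$-chain algorithm with $M\le14S\log(3/\epsilon)$ that satisfies $(A_1)$ and $(A_2)$.

*Proof.* Consider a model in $\mathcal C$, with normalizing constant $\kappa'$. In that model, put $Z=\sum_y2\sigma(y)$ and $A_\theta=\sum_yh_\theta(y)$. Type sizes change by a factor of at most two, so

$$Z\le4S_\delta,\qquad \kappa'/\kappa\ge1/2,\qquad \kappa'/\kappa-2\delta\le A_\theta\le\kappa'/\kappa.$$

Summing (8) over $u$ gives

$$P(\theta)=\frac1{\kappa(\theta)}\sum_{\ell=0}^M(Z-A_\theta)^\ell Z^{M-\ell}=\frac{Z^{M+1}-(Z-A_\theta)^{M+1}}{\kappa(\theta)A_\theta}. \tag{9}$$

(i) Take $\delta=\epsilon/10$ and $M=\lfloor14S_\delta\log(3/\epsilon)\rfloor$. Then $A_\theta\ge(1-4\delta)\kappa'/\kappa\ge0.3$, so $(1-A_\theta/Z)^{M+1}\le\epsilon/3$. Thus $P\kappa'/Z^{M+1}$ lies between $1-\epsilon/3$ and $(1-0.4\epsilon)^{-1}$. The ratio of these two numbers is at most $e^\epsilon$.

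(ii) Take $\delta=0$, so that $A_\theta=\kappa'/\kappa$ and $h_\theta\le1$. Add states $(y_1,\dots,y_{M+1},z_1,\dots,z_k)$, $k\ge0$, with weight

$$\frac1{N\kappa(\theta)}\prod_{i\le M+1}\{2\sigma(y_i)-h_\theta(y_i)\}\prod_{j\le k}\frac{1-h_\theta(z_j)}N.$$

Their total weight is $(Z-A_\theta)^{M+1}/\{\kappa(\theta)A_\theta\}$. Adding this to (9) gives exactly $Z^{M+1}/\kappa'(\theta)$.

Given $\theta$, the new states have probability at most $e^{-(M+1)/(8S)}$. On them, $k+1$ is geometric with mean $N/A_\theta\le2N$. With $M+1=\lceil8S\log(2N)\rceil$, the size is at most $M+1$.

(iii) Use the algorithm above with $\delta=0$ and $M=\lfloor14S\log(3/\epsilon)\rfloor$. The calculation in (i) also holds for the models $(R,\lambda)$, which gives $(A_2)$.

Every factor in (8) lies between $\sigma$ and $2\sigma$. Step 1 therefore accepts with probability at least $2^{-M}$. When step 2 uses exact draws, the chain satisfies a Doeblin condition, which gives $(A_1)$. ∎

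Theorems 2 and 4 nearly meet in great generality. Suppose that no type is a singleton, and that $g(y,\cdot)\equiv0$ on at least half of $\mathcal X$, as happens when the support is embedded in a larger space. Take that set as $D$. For $0<\epsilon\le1$, the least size $M^*(\epsilon)$ of an $\epsilon$-accurate scheme satisfies

$$\tfrac12S_{6\epsilon}-1\ \le\ M^*(\epsilon)\ \le\ 14\,S_{\epsilon/10}\log(3/\epsilon).$$

No exponential family structure or restriction on dimension is needed here.

## Spatial Autologistic Model

Consider a graph with $n$ sites and degrees at most $\Delta$. Divide the sites into $d-1$ regions, each containing at least $\gamma n$ edges, where $d\ge2$ and $\gamma>0$. For $y\in\{-1,1\}^n$, let

$$g(y,\theta)=\exp\Big\{\sum_{k=1}^{d-1}\alpha_k\sum_{i\in\text{region }k}y_i+\beta\sum_{\text{edges }ij}y_iy_j\Big\}=e^{\theta\cdot T(y)}, \tag{10}$$

with $\theta=(\alpha,\beta)\in\Theta=[-1,1]^{d-1}\times[0,1]$. The case $d=2$ is the model and parameter space used by Liang (2011).

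**Theorem 5.** For model (10), there are positive constants $c,C,\epsilon_0,n_0$, depending only on $d,\Delta,\gamma$, such that the following hold for $n\ge n_0$.

(i) For $0\le\epsilon\le\epsilon_0$, the least size of an $\epsilon$-accurate scheme on $\mathcal C$ satisfies

$$c\,n^{d/2}\min\{\log(1/\epsilon),n\}\le M^*(\epsilon)\le C\,n^{d/2}\min\{\log(1/\epsilon),n\}.$$

(ii) An $M$-chain algorithm satisfying $(A_1)$ and $(A_2)$ with $M\le cn^{d/2}$ has $\epsilon\ge c/M$. For $0<\epsilon\le1$, there is one with bias at most $\epsilon$ and $M\le Cn^{d/2}\log(3/\epsilon)$.

*Proof.* We show that $S\le Cn^{d/2}$, and that $(A_3)$ holds with $J\ge cn^{d/2}$ and $\Lambda=e^{cn}$. Any $\sigma$ feasible for $S_{1/2}$ has $\sigma(R_j)\ge1/4$, so this also gives $S_{1/2}\ge J/4$. Both parts then follow from Theorems 1, 3 and 4. Constants may change from line to line.

*Step 1: upper bound on $S$.* We use the device behind Dudley's approximation of convex bodies by polytopes. For each value $t$ of $T$, let $\hat\theta_t$ maximize $\ell_t(\theta)=\theta\cdot t-\log\kappa(\theta)$ over $\Theta$. The points $\hat\theta_t+t/n$ lie in a bounded cube. Cut it into $O(n^{d/2})$ cells of diameter at most $n^{-1/2}$, and choose one representative $t'$ in each occupied cell.

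If $t$ and $t'$ share a cell, optimality of $\hat\theta_{t'}$ gives

$$\ell_t(\hat\theta_t)-\ell_t(\hat\theta_{t'})\le(\hat\theta_t-\hat\theta_{t'})\cdot(t-t')\le\frac n4\Big|\hat\theta_t-\hat\theta_{t'}+\frac{t-t'}n\Big|^2\le\frac14.$$

Hence $\sup_\theta f(y|\theta)\le e^{1/4}\sum_{t'}f(y|\hat\theta_{t'})$, where the sum is over representatives. Summing over $y$ gives $S\le Cn^{d/2}$.

*Step 2: variance and point masses.* Greedily choose an induced matching with at least $cn$ edges inside each region. Given the other spins, the matched pairs are independent. Each of the four values of a pair has probability at least $c$.

For $v\in\mathbb R^d$, a pair $ij$ in region $k$ contributes

$$(v_k+v_ds_i)y_i+(v_k+v_ds_j)y_j+v_dy_iy_j$$

to $v\cdot T$, where $s_i,s_j$ are fixed by the other spins and $|s_i|,|s_j|\le\Delta$. Its conditional variance is at least $c(v_k^2+v_d^2)$. Uniformly on $\Theta$, it follows that

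$$\nabla^2\log\kappa=\operatorname{Cov}_\theta(T)\succeq cnI,\qquad \max_yf(y|\theta)\le e^{-cn}. \tag{11}$$

*Step 3: the sets $R_j$.* The first derivatives of $\log\kappa$ are $O(n)$. So the integral of $\operatorname{tr}\operatorname{Cov}_\theta(T)$ over the box $[1/2,1]^{d-1}\times[0,1]$ is $O(n)$. On at least half of this box, the trace is therefore at most $C_1n$.

In that half, choose a maximal set $\theta_1,\dots,\theta_J$ with mutual distances at least $s/\sqrt n$, where $s$ is a large constant. Comparing volumes gives $J\ge c(\sqrt n/s)^d$. By (11), the means $\mathbb E_{\theta_j}T$ are at least $cs\sqrt n$ apart. For large $s$, the balls of radius $(8C_1n)^{1/2}$ around these means are disjoint. By Chebyshev's inequality, the $j$th ball has probability at least $7/8$ under $\theta_j$.

Let $R_j$ consist of the types in the $j$th ball that have at least $\Lambda=e^{c_2n}$ members. There are $O(n^d)$ types in all. By (11), the discarded types have total probability at most $1/8$ if $c_2$ is small. Thus $f_{\theta_j}(R_j)\ge3/4$.

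*Step 4: the type $D$.* Write $\theta_j=(\alpha,\beta)$. By spin-flip symmetry, $r\mapsto\log\kappa(r\alpha,\beta)$ is even. By (11), its derivative at $r=1$ is at least $cn$. Hence $(\alpha,0)\cdot T\ge cn/2$ throughout $R_j$ for large $n$.

Hoeffding's inequality for uniform spins gives $|R_j|\le2^ne^{-c'n}$. The largest type $D$ has at least $2^n/O(n^d)$ members. For $c_2<c'$ and large $n$, we get $|D|\ge\Lambda|R_j|$. This also shows that $D$ lies outside every $R_j$. ∎

*Dudley, R.M. (1974), J. Approx. Theory, 10, 227-236.*

Table: Stored configurations for the two-parameter autologistic model, with $n$ large and $0<\epsilon\le\epsilon_0$.

| Class | Guarantee | Necessary order | Sufficient order |
|---|---|---|---|
| Extended target | relative error $\epsilon\ge2^{-n}$ | $n\log(1/\epsilon)$ | $n\log(1/\epsilon)$ |
| Extended target | exact | $n^2$ | $n^2$ |
| $M$-chain | relative error $\epsilon$ | $\min(n,1/\epsilon)$ | $n\log(1/\epsilon)$ |

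The cost is exponential if every site has its own field in $[-1,1]$. Evaluating $f(y|\theta)$ at $\alpha=y$ and $\beta=0$ gives $S\ge(1+\tanh1)^n$. By Theorem 1, an exact $M$-chain algorithm satisfying $(A_1)$ then needs at least $1.76^n-1$ chains.

## Discussion

- In both classes, an exact algorithm must in effect keep a supply of configurations that covers every $f(\cdot|\theta)$ at once. The Shtarkov sum is the smallest mass of such a supply. Theorem 1 shows that giving up detailed balance does not remove this cost for persistent chains.

- The bounds concern guarantees that hold for all auxiliary kernels, or for all black-box models with a similar density of states. They do not apply to methods that use a known mixing time or the lattice structure. AMCMH itself lies outside both classes, since it never forgets and restarts its auxiliary chain by resampling.

- Approximate accuracy is measured by relative error over all of $\Theta$. Total variation accuracy for a single prior and data set may need less storage. The statements about exact algorithms do not depend on this choice.

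- Theorem 4 concerns stationary distributions and storage. It gives no useful bound on mixing time.

- For extended targets, Theorem 5 determines the optimal order. For $M$-chain algorithms, a gap remains between Theorem 1(ii) and Theorem 4(iii). We also do not know whether finitely many chains can be exact when $\Theta$ is a continuum.
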